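\documentclass[a4paper,11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{deff}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title[Anisotropic minimal partitions in high dimension]{Anisotropic minimal partitions in high dimension: the ball is not the worst Wulff shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a norm $\varphi$ on $\R^d$, let $\kappa(\varphi)$ be the least $\varphi$-perimeter per cell of a partition into unit volumes, divided by the $\varphi$-perimeter of the unit-volume Wulff shape. For the Euclidean norm this ratio tends to $\sqrt2$ as $d\to\infty$. We construct smooth norms with $\liminf\kappa>\sqrt2$ whose Wulff shapes have all principal curvatures as close to $1$ as we wish, uniformly in $d$. The gap is small and not explicit. We also prove that $\kappa\to\sqrt2$ whenever $\varphi$ is an unconditional norm of $o(d/\log d)$ Euclidean seminorms, and that convex lattice tilings are then asymptotically optimal.
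\end{abstract}

\maketitle

\section{Introduction}

A norm $\varphi$ on $\R^d$ assigns to a set $E$ with unit normal $\nu$ the anisotropic perimeter
\[ \Per_\varphi(E)=\int_{\partial^*E}\varphi(\nu)\,d\mathcal H^{d-1}.\]
At fixed volume it is minimized by dilates of the Wulff shape $W_\varphi=\{\xi:\xi\cdot\nu\le\varphi(\nu)\text{ for all }\nu\}$. Wulff shapes rarely tile space, so the cells of a partition into equal volumes have, on average, a larger perimeter. We call $\kappa(\varphi)$ the least possible ratio (Definition \ref{def}). It lies between $1$ and $2$, and it equals $1$ for the $\ell^1$ norm.

For the Euclidean norm, finding $\kappa$ is Kelvin's problem. It was solved in the plane by Hales \cite{hales} and is open in $\R^3$, where the best known partition is due to Weaire and Phelan \cite{wp}. Bogosel \cite{bogosel} extended the phase-field method of Oudet \cite{oudet} to anisotropic perimeters, and used it to explore numerically how minimal partitions depend on $\varphi$. L\'angi and Wang \cite{lw} proved honeycomb theorems for convex tilings in several families of normed planes. Cesaroni and Novaga \cite{cn} showed that every norm has an optimal lattice tiling. Recently Novaga and Song \cite{ns} proved that the Euclidean ratio of the best convex lattice tile tends to $\sqrt2$ as $d\to\infty$. Their lower bound combines Gaussian smoothing with the multi-bubble theorem of Milman and Neeman \cite{mn}. That method also applies to arbitrary cells, and we do not claim the Euclidean value as new.

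We study how the high-dimensional ratio depends on the norm. The ball has no flat faces and no preferred directions that a tiling could exploit, so one may expect $\sqrt2$ to be the worst case. The first result of this article, Theorem \ref{main}, is that this is false, even near the ball. We give explicit smooth norms, with all curvatures of the Wulff shape close to $1$, for which $\kappa\ge\sqrt2+c$ in all large dimensions. The constant $c>0$ does not depend on $d$, but it is not explicit. No convexity, connectedness or periodicity of the cells is assumed.

Comparing $\varphi$ with a Euclidean norm cannot give such a bound, since an ellipsoid inside $W_\varphi$ has no more volume than $W_\varphi$. Instead we determine the local structure of almost optimal Euclidean partitions. At scale $d^{-1/2}$ they look like Voronoi partitions of equidistant points. Any three neighbouring cells therefore meet, and the normals of their three interfaces are linearly dependent. Our norms favour normals which violate this dependence.

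The second result, Theorem \ref{few}, shows that such a departure from $\sqrt2$ requires a complicated norm. The norms tested in \cite{bogosel} have the form $F(|A_1\nu|,\dots,|A_k\nu|)$, where the $A_j$ are matrices and $F$ is an unconditional norm. For every norm of this form we prove that $\kappa\ge\sqrt2-o(1)$ if $k=o(d)$, a range which cannot be enlarged. If $k=o(d/\log d)$, then $\kappa\to\sqrt2$ and convex lattice tilings are asymptotically optimal.

\section{Preliminaries}

We refer to \cite{maggi} for sets of finite perimeter. We write $h=d\omega_d^{1/d}\sim\sqrt{2\pi ed}$ for the Euclidean perimeter of the ball of unit volume.

\begin{deff}\label{def}
An $n$-partition is a partition $E_0,\dots,E_n$ of $\R^d$ into sets of finite perimeter with $|E_1|=\dots=|E_n|=1$. We set
\[ \mathcal K(\varphi)=\inf\frac1n\sum_{i=0}^n\Per_\varphi(E_i),\qquad \kappa(\varphi)=\frac{\mathcal K(\varphi)}{d|W_\varphi|^{1/d}},\]
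where the infimum is over all $n\ge1$ and all $n$-partitions.
\end{deff}

Wulff's inequality gives $\kappa\ge1$, and $n=1$ gives $\kappa\le2$. The ratio $\kappa$ is invariant under linear isomorphisms. If $\varphi\le\tilde\varphi\le t\varphi$, then $\kappa(\varphi)$ and $\kappa(\tilde\varphi)$ differ by a factor at most $t$.

\begin{rem}
If a Lipschitz domain $D$ of volume $1$ is divided into $n$ equal volumes, as in \cite{bogosel}, then scaling gives $\sum_i\Per_\varphi(E_i,D)\ge\mathcal K(\varphi)n^{1/d}-2\Per_\varphi(D)$. In the other direction, if a polytope $V$ of volume $1$ tiles by a lattice, large patches of the tiling give $\mathcal K(\varphi)\le\Per_\varphi(V)$.
\end{rem}

Let $\Sigma_{ij}=\partial^*E_i\cap\partial^*E_j$, with unit normal $\nu=\nu_{ij}$ pointing into $E_i$. Let $\Sigma=\bigcup_{i<j}\Sigma_{ij}$, and let $|\Sigma|$ be its area. Then $\sum_i\Per_\varphi(E_i)=2\int_\Sigma\varphi(\nu)$.

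We denote by $\gamma$ the standard Gaussian density and measure, and by $\gamma_\eps$ the Gaussian density with covariance $\eps^2I$. On a hypersurface $d\gamma$ means $\gamma\,d\mathcal H^{d-1}$. Let $\Phi$ be the normal distribution function, $\I=\Phi'\circ\Phi^{-1}$ and $L(v)=\sqrt{2\log(1/v)}$. If $v=1-\Phi(t)$, then $v\ge\Phi'(t_++1)$ and $\I(v)\ge vt_+$. Hence
\begin{equation}\label{L}
L(v)\le t_++3,\qquad vL(v)\le\I(v)+3v .
\end{equation}
If $0\le f\le1$ and $v=\int f\,d\gamma$, then
\begin{equation}\label{bob}
\Big|\int xf\,d\gamma\Big|\le vL(v),\qquad \I(v)\le\int\big(\I(f)+|\nabla f|\big)d\gamma .
\end{equation}
The first bound is Jensen's inequality for $e^{\theta\cdot x}$, optimized in $\theta$. The second follows from Bobkov's inequality \cite{bobkov}; for indicator functions it is the Gaussian isoperimetric inequality.

The \emph{window} of size $\eps$ at $y$ of an $n$-partition is the partition $\Omega_i=(E_i-y)/\eps$. In a window we use the same notation for interfaces, and put
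\[ v_i=\gamma(\Omega_i),\qquad b_i=\int_{\Omega_i}x\,d\gamma,\qquad P=\int_\Sigma d\gamma .\]
In terms of the densities $u_i=\mathbf 1_{E_i}*\gamma_\eps$, which have sum $1$, we have
\begin{equation}\label{win}
v_i=u_i(y),\quad b_i=\eps\nabla u_i(y),\quad \int P\,dy=\eps|\Sigma|,\quad \sum_i\int\I(u_i)\le2\eps|\Sigma| .
\end{equation}
Given vectors $\xi_i$, put $z=z_{ij}=\xi_i-\xi_j$ on $\Sigma_{ij}$. The divergence theorem gives
\begin{equation}\label{flux}
\int_\Sigma z\cdot\nu\,d\gamma=\sum_i\xi_i\cdot b_i .
\end{equation}

We use the following three results.

\begin{thm}[Milman--Neeman \cite{mn}]\label{MN}
Consider a finite partition of $\R^d$ with positive Gaussian measures $v_i$. Let $G_i$ be independent centred Gaussian variables of variance $1/2$. There are numbers $a_i$ such that $a_i+G_i$ is the largest with probability $v_i$, and
\[ P\ge\E\max_i(a_i+G_i)-\sum_ia_iv_i .\]
\end{thm}

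By \eqref{flux}, the right side is the Gaussian perimeter of the simplicial partition with the same measures. The restriction on the dimension in \cite{mn} is removed by multiplying the cells by a Euclidean factor.

\begin{thm}[Sudakov--Fernique, see \cite{vitale}]\label{SF}
Let $(X_i)$ and $(X_i')$ be centred Gaussian vectors with $\E(X_i-X_j)^2\le\E(X_i'-X_j')^2$ for all $i,j$. Then $\E\max(a_i+X_i)\le\E\max(a_i+X_i')$ for all real $a_i$.
\end{thm}

\begin{thm}[Novaga--Song \cite{ns}]\label{NS}
The least Euclidean perimeter of a convex lattice tile of volume $1$ in $\R^d$ is $(\sqrt2+O(d^{-1/2}))h$.
\end{thm}

\section{Main Results}

\subsection{Norms with a ratio larger than $\sqrt2$}

Let
\[ g(t)=\cos t+\tfrac14\cos2t,\qquad \Delta(r,s,t)=g'(r-s)+g'(s-t)+g'(t-r).\]
There is $c_0\in(0,1]$ such that every probability measure $\mu$ on $\R/2\pi\mathbb Z$ satisfies
\begin{equation}\label{circle}
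\int g(r-s)\,d\mu^{\otimes2}+\int\Delta^2\,d\mu^{\otimes3}\ge c_0 .
\end{equation}
Indeed, the first term equals $|\hat\mu(1)|^2+\frac14|\hat\mu(2)|^2$, so by weak compactness it suffices to see that the two terms cannot both vanish. If they do, integrating $\Delta=0$ in $t$ gives $g'(r-s)=0$ on the support of $\mu$. Since $g'(t)=-\sin t\,(1+\cos t)$, this forces $r-s\in\pi\mathbb Z$. Then $|\hat\mu(2)|=1$, a contradiction.

Fix $\alpha=c_0/100$ and $d_1=\lceil\alpha d\rceil$. We write $\xi'$ for the projection of $\xi=(\xi^1,\dots,\xi^d)$ onto the first $d_1$ coordinates. For $0<\beta\le1/4$ and small $\delta>0$ define
\[ \Psi(\xi)=\frac1{d_1}\sum_{l=1}^{d_1}g\Big(\frac{\sqrt{d_1}\,\xi^l}{\delta}\Big),\qquad U(\xi)=\frac12|\xi|^2-\beta\delta^2\Psi(\xi),\qquad W=\Big\{U\le\frac12\Big\}.\]
With $w=-\delta\nabla\Psi$ we have
\[ |\Psi|\le\tfrac54,\qquad |w|\le\tfrac32,\qquad \|\nabla w\|\le\tfrac2\delta,\qquad \nabla U(\xi)=\xi+\beta\delta w(\xi).\]
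The Hessian of $U$ has its eigenvalues in $[1-2\beta,1+2\beta]$. So for $\delta$ small, independently of $d$, the set $W$ is a symmetric convex body with analytic boundary and principal curvatures in $[1-3\beta,1+3\beta]$. Let $\varphi_{d,\delta}$ be the norm with Wulff shape $W$. In this subsection, constants may depend on $\beta$ but not on $d$ or $\delta$.

\begin{thm}\label{main}
For every $\beta\in(0,1/4]$ there are $c,C,\delta_0>0$ such that, for $0<\delta<\delta_0$,
\[ \sqrt2+c\delta^2\le\liminf_{d\to\infty}\kappa(\varphi_{d,\delta})\le\limsup_{d\to\infty}\kappa(\varphi_{d,\delta})\le\sqrt2+C\delta^2 .\]
\end{thm}

The proof rests on three propositions. The first collects what we need about $\varphi=\varphi_{d,\delta}$.

\begin{prop}\label{norm}
For small $\delta$ we have $d|W|^{1/d}\le(1+C\delta^4)\sqrt{2\pi ed}$. If $|\nu|=1$ and $|z|\le1$, then $|\varphi(\nu)-1|\le C\delta^2$ and
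\begin{equation}\label{point}
\varphi(\nu)\ge z\cdot\nu+\beta\delta^2\Psi(z)+\tfrac1{16}\big|z\wedge(\nu-\beta\delta w(z))\big|^2-C\delta^{5/2}.
\end{equation}
\end{prop}

\emph{Proof:} On $\partial W$ we have $|\xi|^2=1+2\beta\delta^2\Psi(\xi)$, which gives the bound on $\varphi-1$. Next,
\[ |W|\le e^{d/2}\int e^{-dU}=\Big(\frac{2\pi e}d\Big)^{d/2}(\E e^X)^{d_1},\qquad X=\frac{d\beta\delta^2}{d_1}\,g\Big(\sqrt{\frac{d_1}d}\,\frac Z\delta\Big),\]
with $Z$ standard normal. Since $|X|\le C\delta^2$ and $\E X\le C\delta^2e^{-\alpha/(2\delta^2)}$, we get $\E e^X\le1+C\delta^4$.

For \eqref{point}, put $t=1-z\cdot\nu$. Then $1-|z|\le t$ and $|z\wedge\nu|^2\le|\nu-z|^2\le2t$. If $t>\delta^{3/2}$, the left side of \eqref{point} is at least $z\cdot\nu+t-C\delta^2$ and the right side is at most $z\cdot\nu+t/4+C\delta^2$, so the inequality holds.

Suppose $t\le\delta^{3/2}$, and let $p\in\partial W$ be a positive multiple of $z$. Then $|p-z|\le C\delta^{3/2}$, so $\Psi$ and $w$ change by $O(\delta^{1/2})$ between $z$ and $p$. Since $|p|=1+\beta\delta^2\Psi(p)+O(\delta^4)$, we obtain
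\[ p\cdot\nu\ge z\cdot\nu+\beta\delta^2\Psi(z)-C\delta^{5/2}.\]
The outer unit normal $N$ at $p$ satisfies $z\wedge N=\beta\delta\,z\wedge w(z)+O(\delta^{3/2})$. Hence
\[ |z\wedge(\nu-\beta\delta w(z))|^2\le2|\nu-N|^2+C\delta^3.\]
As $\nabla^2U\le2I$ and $|\nabla U(p)|\ge1/2$, the body $W$ contains the ball of radius $1/4$ centred at $p-N/4$. Therefore $\varphi(\nu)\ge p\cdot\nu+\frac18|\nu-N|^2$, and \eqref{point} follows. \hfill$\square$

\medskip
We call $(\xi_0,\dots,\xi_n)$ a system of \emph{labels} if $\xi_0=0$, $|\xi_i|\le1/\sqrt2$ and $|\xi_i-\xi_j|\le1$ for all $i,j$. For $p_1,\dots,p_n\in\R^d$ let $\N(p)$ be the maximum of $\sum_i\xi_i\cdot p_i$ over all labels. Apart from the bound on $|\xi_i|$, these are the constraints of paired calibrations \cite{lm} and of the convex relaxation in \cite{ccp}. The next proposition says that the Euclidean constant is asymptotically calibrated, even after smoothing.

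\begin{prop}\label{cal}
For all $M\ge1$ and $\eta>0$ there is $d_0(M,\eta)$ with the following property. Let $d\ge d_0$, and let $f_1,\dots,f_n\ge0$ be Lipschitz functions on $\R^d$ with $\sum f_i\le1$, $\int f_i\le1$ and $\sum\int\I(f_i)\le Mn$. Then
\[ \int\N(\nabla f)\ge\frac h{\sqrt2}\Big(\sum_i\int f_i-\eta n\Big).\]
\end{prop}

\emph{Proof:} It suffices to prove this for small $\eta$, with a fixed multiple of $\eta$ on the right. We take an integer $J\ge M+4$ large in terms of $\eta$, and then $d$ large. We may assume $\int\N(\nabla f)\le nh$. Since $\N(p)\ge\frac12\sum|p_i|$, this gives $\sum\int|\nabla f_i|\le2nh$.

\emph{Choice of a scale.} For $T\ge0$ put
\[ A(T)=\frac1{nh}\sum_i\int|\nabla f_i*\gamma_{T/h}|,\qquad B(T)=\frac1n\sum_i\int\I(f_i*\gamma_{T/h}).\]
The function $A$ is nonincreasing and at most $2$. By \eqref{bob}, $B(T)\le B(S)+TA(S)$ for $S<T$. In particular $B(S)\le M+2S$. For some $j\in\{1,\dots,J\}$, the scales $S=J^j$ and $T=J^{j+1}$ satisfy $A(S)-A(T)\le2/J$. For this $T$,
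\begin{equation}\label{tight}
B(T)-TA(T)\le M+4T/J .
\end{equation}

Let $u_i=f_i*\gamma_{T/h}$. For each $y$ put $\tilde f_i(x)=f_i(y+Tx/h)$, $v_i=u_i(y)$ and $L_i=L(v_i)$. Let $\theta_i$ be a unit vector in the direction of $\int x\tilde f_i\,d\gamma=(T/h)\nabla u_i(y)$. In this proof $\E$ and $\Pb$ refer to the measure $n^{-1}\tilde f_i(x)\,d\gamma(x)\,dy$ on triples $(i,y,x)$. Its mass is $\bar m=n^{-1}\sum\int f_i\le1$.

We have $\E\,\theta_i\cdot x=TA(T)$ and, by \eqref{L}, $\E L_i\le B(T)+3\le3T$. Also $\int(\theta_i\cdot x-L_i)_+d\gamma\le\Phi'(L_i)\le v_i$. So \eqref{tight} gives
\begin{equation}\label{half}
\E(L_i-\theta_i\cdot x)_+\le M+4+4T/J\le5T/J .
\end{equation}

\emph{Good indices.} Call $i$ good at $y$ if $\eta T\le L_i\le T/\eta$. Let $s=e^{-T^2/(2\eta^2)}$. Since $|\{u_i>s\}|\le1/s$, the bound \eqref{bob}, the coarea formula and the isoperimetric inequality give
\[ \E[L_i;L_i\le T/\eta]\ge\frac T{nh}\sum_i\int|\nabla(u_i-s)_+|\ge\frac{Ts^{1/d}}n\sum_i\int(u_i-s)_+ .\]
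By Markov's inequality $\Pb(v_i\le\sqrt s)\le5\eta$, so the last sum is at least $n(\bar m-\sqrt s-5\eta)$. For $J$ and then $d$ large we conclude that
\begin{equation}\label{good}
\E[L_i;\ i\text{ good}]\ge T(\bar m-8\eta).
\end{equation}

\emph{Obtuse pairs are rare.} This step is analogous to Talagrand's positivity principle for spin glasses \cite{tal}. Let $\rho=\eta^3/8$; we may assume $\rho\eta T\ge2$. Put $H_i=\{x:\theta_i\cdot x\ge(1-\rho)L_i\}$. Let $\mathcal B$ be the union of the sets $H_i\cap H_j$ over good pairs with $\theta_i\cdot\theta_j<-\eta$. For such a pair, let $\sigma=L_i^2+L_j^2$ and $\theta=L_i\theta_i+L_j\theta_j$. Then $|\theta|^2\le(1-\eta^3)\sigma$, while $\theta\cdot x\ge(1-2\rho)\sigma$ within distance $1$ of $H_i\cap H_j$. That neighbourhood therefore has Gaussian measure at most
\[ \exp\Big(-\frac{(1-2\rho)^2\sigma}{2(1-\eta^3)}\Big)\le v_iv_je^{-\eta^3\sigma/4}\le v_iv_je^{-\eta^5T^2/2}.\]
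Set $\chi_i(x)=\min\{1,\operatorname{dist}(x,H_i^c\cup\mathcal B)\}$ for good $i$, and $\chi_i=0$ otherwise. Summing over pairs and using \eqref{half}, we get
\begin{equation}\label{cut}
\Pb(i\text{ good},\ \chi_i<1)\le\frac{10}{J\rho\eta}+e^{-\eta^5T^2/2}.
\end{equation}

\emph{The calibration.} At every $x$ the vectors $\chi_i(x)\theta_i/\sqrt{2+2\eta}$ are labels. We test $\N(\nabla\tilde f)$ with them, integrate by parts against $\gamma$, and integrate in $y$:
\[ \frac{T\sqrt{2+2\eta}}{nh}\int\N(\nabla f)\ge\E[\chi_i\,\theta_i\cdot x-\theta_i\cdot\nabla\chi_i]\ge(1-\rho)\E[\chi_iL_i]-1 .\]
By \eqref{good}, \eqref{cut} and the bound $L_i\le T/\eta$ for good $i$, the right side is at least $T(\bar m-10\eta)$ when $J$ is large. \hfill$\square$

\medskip
For the densities of an $n$-partition, \eqref{win} and \eqref{flux} give $\int\N(\nabla u)\le|\Sigma|$. Taking $\eps=1/h$, we find that, uniformly over all partitions,
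\begin{equation}\label{eucl}
|\Sigma|\ge(1-o(1))\,nh/\sqrt2\qquad\text{as }d\to\infty.
\end{equation}

We turn to the local structure. For a window equipped with labels, let
\[ D=\int_\Sigma(1-z\cdot\nu)\,d\gamma\ \ge\ \frac12\int_\Sigma|\nu-z|^2d\gamma .\]
Let $R_s$ be the Gaussian area of the interfaces which bound $\Omega_0$ or a cell with $v_i\le s$. A sequence of labelled windows, indexed by $m$ and with $d$ and $n$ allowed to vary, is \emph{regular} if
\[ D/P\to0\qquad\text{and}\qquad\lim_{s\to0}\limsup_{m\to\infty}R_s/P=0 .\]
We omit the index $m$, and number the cells so that $v_1\ge\dots\ge v_n$.

\begin{prop}\label{local}
Every regular sequence has a subsequence along which $v_0\to0$, $P$ has a positive finite limit, and the following hold for some set $S$ of positive integers.
\begin{itemize}
\item[(i)] For distinct $i,j\in S$ we have $|z_{ij}|\to1$.
\item[(ii)] There are functions $F,r_i\ge0$ on $\R$ such that, for distinct $i,j\in S$,
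\[ \int_{\Sigma_{ij}}d\gamma\to A_{ij}=\int r_ir_jF\,dt .\]
Moreover $P\to\sum_{i<j}A_{ij}$ and $\sum_i\int r_i^2F\,dt\le C_0$, with $C_0$ absolute.
\item[(iii)] Let $w_{ij}=-w_{ji}$ be uniformly bounded vectors and let $\tau>0$, all depending on $m$. Suppose that
\[ \sum_{i<j}\int_{\Sigma_{ij}}|z_{ij}\wedge(\nu-\tau w_{ij})|^2d\gamma=o(\tau^2).\]
Then, for distinct $i,j,l\in S$, the distance from $w_{ij}+w_{jl}+w_{li}$ to the plane spanned by $z_{ij}$ and $z_{jl}$ tends to $0$.
\end{itemize}
\end{prop}

For a different comparison between Gaussian barycentres and the simplicial model, with rigidity in the case of equality, see \cite{lu}.

\medskip
\emph{Proof:} By \eqref{flux} and \eqref{bob}, $P-D\le L(s)+2R_s$. So $P$ is bounded and $D\to0$. For some $s$ we eventually have $R_s<P$. Then $v_1,v_2>s$ and $P\ge\I(s)$. Pass to a subsequence along which $P$ and every $v_i$ converge, and let $S=\{i\ge1:\lim v_i>0\}$.

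\emph{Proof of (i).} Take $a_i$ from Theorem \ref{MN}, normalized so that $G^*=\max(a_i+G_i)$ has mean zero. The Gaussian Poincar\'e inequality gives $\operatorname{Var}G^*\le1/2$. Hence $\Pb(G^*\le2)\ge1/2$ and $v_i\le2/a_i^2$. So $a_i$ is bounded whenever $\lim v_i>0$, and we may assume that it converges. Put $\lambda_i(x)=a_i+\xi_i\cdot x$. Theorem \ref{MN} and \eqref{flux} give
\begin{equation}\label{chain}
\Big(\E G^*-\int\max_l\lambda_l\,d\gamma\Big)+\sum_i\int_{\Omega_i}(\max_l\lambda_l-\lambda_i)\,d\gamma\le D .
\end{equation}
The first term is nonnegative by Theorem \ref{SF}, so both terms tend to $0$.

Suppose that $v_i,v_j$ have positive limits and that $|z_{ij}|^2\le1-\sigma$ along a subsequence, with $0<\sigma<1$. Let $G'$ be distributed as $G$, except that $G_i'$ and $G_j'$ have correlation $\sigma$. By Theorem \ref{SF}, the first term of \eqref{chain} is at least
\[ \E G^*-\E\max_l(a_l+G_l')=\int_\R\Pb\Big(\max_{l\ne i,j}(a_l+G_l)\le t\Big)\,k(t-a_i,t-a_j)\,dt ,\]
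where $k(r,t)=\Pb(G_i'\le r,G_j'\le t)-\Pb(G_i\le r,G_j\le t)$. The function $k$ is continuous and strictly positive, so the part of the integral over $[2,3]$ is bounded away from zero. This contradiction proves (i). The argument allows $j=0$, and $|z_{10}|\le1/\sqrt2$, so it also shows that $v_0\to0$.

\emph{Proof of (ii).} Let $Q=S\cap[1,q]$. Call a quantity \emph{negligible} if the upper limit of its modulus as $m\to\infty$ tends to $0$ as $q\to\infty$. By regularity, the interfaces $\Sigma_{ij}$ with $\{i,j\}\not\subset Q$ have negligible total area. The cells outside $Q$ have negligible total measure, because $\sum v_iL(v_i)\le2P+3$.

For $i\in Q$ let $C_i=\{\lambda_i=\max_Q\lambda_l\}$, and let $S_{ij}$ be the interfaces of this partition. By \eqref{chain} and (i), $\gamma(\Omega_i\setminus C_i)\to0$ for every $i\in Q$. Hence $\gamma(\Omega_i\triangle C_i)$ is negligible. For $|\psi|,|\nabla\psi|\le1$ we have
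\[ \sum_j\int_{\Sigma_{ij}}\psi\,\nu_{ij}\,d\gamma=\int_{\Omega_i}(x\psi-\nabla\psi)\,d\gamma ,\]
and the same identity holds for $C_i$. The two right sides differ by at most $2\gamma(\Omega_i\triangle C_i)^{1/2}$. Since $\int_\Sigma|\nu-z|\,d\gamma\to0$, the vector
\[ \sum_{j\in Q\setminus\{i\}}z_{ij}\Big(\int_{\Sigma_{ij}}\psi\,d\gamma-\int_{S_{ij}}\psi\,d\gamma\Big)\]
is negligible. By (i), the Gram matrix of these $z_{ij}$ converges to a matrix with diagonal entries $1$ and other entries $1/2$, whose eigenvalues are at least $1/2$. Thus, for fixed $i,j\in S$ and uniformly in $\psi$,
\begin{equation}\label{weak}
\int_{\Sigma_{ij}}\psi\,d\gamma-\int_{S_{ij}}\psi\,d\gamma\quad\text{is negligible.}
\end{equation}

Let $F_i$ be the distribution function of $\lim a_i+G_i$. By (i),
\[ \int_{S_{ij}}d\gamma\to\int F_i'F_j'\prod_{l\in Q\setminus\{i,j\}}F_l\,dt .\]
Letting $q\to\infty$ gives the limits in (ii), with $r_i=F_i'/F_i$ and $F=\prod_{l\in S}F_l$. The function $r_i$ is decreasing and $\prod_{l\ne i}F_l$ is nondecreasing. Chebyshev's integral inequality then gives
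\[ \int r_i^2F\,dt\le\int r_i\,dF_i\cdot\int\prod_{l\ne i}F_l\,dF_i .\]
The first factor is a finite absolute constant $C_0$. The second factors are probabilities of disjoint events, so their sum is at most $1$.

\emph{Proof of (iii).} Write $1,2,3$ for the three indices and $\Pi$ for their plane. Let $\zeta\perp\Pi$ be any unit vector, depending on $m$. Put $V=\Pi\oplus\R\zeta$, and let $[\cdot,\cdot,\cdot]$ be the determinant of the projections onto $V$.

We first construct a cutoff near the junction $\Gamma=\{\lambda_1=\lambda_2=\lambda_3\}$. The function $\ell=\lambda_1-\max_{Q\setminus\{1,2,3\}}\lambda_l$ is $1$-Lipschitz; we take $\ell=+\infty$ if $Q=\{1,2,3\}$. Let $\psi$ be the convolution along $V$ of
\[ \min\{1,\ (\ell-2)_+,\ (R+2-|x_V|)_+\}\]
with a fixed mollifier supported in the unit ball, and put $\chi=\psi\gamma$. Then $\psi=0$ on $\{\ell\le1\}$ and $\psi=1$ on $\{\ell\ge4,\ |x_V|\le R\}$. The field $\nabla_V\chi/\gamma$ is bounded and Lipschitz, uniformly in $m$ and $q$.

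The affine space $\Gamma$ stays at bounded distance from the origin. Under $\gamma$ conditioned on $\Gamma$, the law of $\ell$ is asymptotically that of
\[ \tfrac13\sum_{i\le3}(a_i+G_i)-\max_{Q\setminus\{1,2,3\}}(a_l+G_l).\]
These two terms are independent, and the maximum is at most $2$ with probability at least $1/2$. So we can fix $R$, independently of $q$, such that
\begin{equation}\label{mass}
\liminf_{m\to\infty}\int_\Gamma\chi\,d\mathcal H^{d-2}\ge c'>0,\qquad\text{with $c'$ independent of $q$.}
\end{equation}

For each $i$, the cross product in $V$ of $\nabla_V\chi$ with the projection of $\xi_i$ is a divergence-free field. Summing its flux through $\partial^*\Omega_i$ over $i$ gives the exact identity
\[ \int_\Sigma[\nabla\chi,z,\nu]\,d\mathcal H^{d-1}=0 .\]
Dividing by $\tau$ and using the hypothesis, we get $\sum_{i<j}\int_{\Sigma_{ij}}[\nabla\chi,z_{ij},w_{ij}]\to0$. Finitely many pairs carry all but an arbitrarily small part of $P$, and we apply \eqref{weak} to those pairs. Since $\chi$ vanishes near $S_{ij}$ unless $\{i,j\}\subset\{1,2,3\}$, the sum
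\begin{equation}\label{three}
\sum_{ij\in\{12,23,31\}}\int_{S_{ij}}[\nabla\chi,z_{ij},w_{ij}]\,d\mathcal H^{d-1}
\end{equation}
is negligible.

On the support of $\chi$, the interface $S_{ij}$ is a half-hyperplane $\Gamma+\R_+t_{ij}$, where $t_{ij}\in\Pi$ is a unit vector orthogonal to $z_{ij}$. Over it, $\partial_\zeta\chi$ integrates to $0$ and $\partial_{t_{ij}}\chi$ integrates to $-\int_\Gamma\chi$. The three bases $(t_{ij},z_{ij})$ of $\Pi$ have the same orientation. So \eqref{three} equals
\[ \pm\sum_{ij\in\{12,23,31\}}|z_{ij}|\,(w_{ij}\cdot\zeta)\int_\Gamma\chi .\]
By (i) and \eqref{mass}, $(w_{12}+w_{23}+w_{31})\cdot\zeta\to0$. As $\zeta$ was arbitrary, (iii) follows. \hfill$\square$

\medskip
\emph{Proof of Theorem \ref{main}:} The upper bound follows from Theorem \ref{NS} and $|\varphi(\nu)-1|\le C\delta^2$.

Suppose the lower bound fails. Then there are $\delta=\delta_m\to0$ with $\liminf_d\kappa(\varphi_{d,\delta})<\sqrt2+\delta^2/m$. By Proposition \ref{norm}, we can choose $d=d_m\ge\max\{m,d_0(2m,\delta^2/m)\}$ and an $n$-partition of $\R^d$ with
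\begin{equation}\label{contra}
\int_\Sigma\varphi(\nu)\le(1+o(\delta^2))\,nh/\sqrt2 .
\end{equation}
All limits below are taken as $m\to\infty$. For large $m$ we have $|\Sigma|\le nh$.

\emph{Step 1: labels.} Let $\bar u_i=\mathbf 1_{E_i}*\gamma_{m/h}$. For each $\bar y$ choose measurably labels which attain $\N(\nabla\bar u(\bar y))$. Let $\av\cdot$ denote the average over $(\bar y,x)\in\R^d\times\Sigma$ with density $\gamma_{m/h}(x-\bar y)/|\Sigma|$. By \eqref{win}, \eqref{flux} and Proposition \ref{cal},
\[ |\Sigma|\av{z\cdot\nu}=\int\N(\nabla\bar u)\ge(1-o(\delta^2))\,nh/\sqrt2 .\]
Comparing with \eqref{contra}, we find
\[ |\Sigma|=(1+o(1))nh/\sqrt2,\qquad\av{1-z\cdot\nu}\to0,\qquad\av{\varphi(\nu)-z\cdot\nu}\le o(\delta^2).\]
Put $Y=\delta^{-2}|z\wedge(\nu-\beta\delta w(z))|^2$. Then \eqref{point} yields
\begin{equation}\label{key}
\beta\av{\Psi(z)}+\tfrac1{16}\av Y\le o(1).
\end{equation}

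The matrix $A=2^{d_1/(2d)}\operatorname{diag}(2^{-1/2}I_{d_1},I_{d-d_1})$ has determinant $1$. Applying \eqref{eucl} to the partition $(A^{-1}E_i)$ gives $\av{|A\nu|}\ge1-o(1)$. Since $|A\nu|^2=2^{d_1/d}(1-|\nu'|^2/2)$ and $\av{|\nu-z|^2}\to0$, it follows that
\begin{equation}\label{iso}
\av{|z'|^2}\le2\alpha+o(1).
\end{equation}

\emph{Step 2: windows.} Fix $T\ge1$. For $m>T$ consider the window of size $T/h$ at $y$, with the labels chosen at $\bar y$. Let $\Pb_m$ be the probability measure on pairs $(\bar y,y)$ with density proportional to $P\,\gamma_{\sqrt{m^2-T^2}/h}(y-\bar y)$. For any function $\Lambda$ of $(z,\nu)$,
\begin{equation}\label{dis}
\av\Lambda=\E_m\Big[\frac1P\int_\Sigma\Lambda\,d\gamma\Big],\qquad\text{and}\qquad\E_m\frac{1-v_0}P=\frac{nh}{T|\Sigma|}\to\frac{\sqrt2}T .
\end{equation}
In particular $\E_m[D/P]\to0$. We claim that
\begin{equation}\label{dust}
\lim_{s\to0}\limsup_{m\to\infty}\E_m[R_s/P]=0 .
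\end{equation}
Let $u_i=\mathbf 1_{E_i}*\gamma_{T/h}$ and $f_i=(u_i-s)_+$ for $i\ge1$. In computing $\N(\nabla f(y))$ we may give the label $0$ to every cell with $v_i\le s$. So, for almost every $y$, \eqref{flux} gives
\[ (T/h)\,\N(\nabla f(y))\le P-(1-1/\sqrt2)R_s .\]
By \eqref{win}, $\sum\int\I(u_i)\le2Tn$. Together with \eqref{L}, this gives
\[ \sum_i\int f_i\ge n\Big(1-\sqrt s-\frac{2T+3}{L(\sqrt s)}\Big).\]
Also $\I(f_i)\le\I(u_i)+u_i$, so Proposition \ref{cal} applies with $M=2T+1$. Since $\int P\,dy=(1+o(1))nT/\sqrt2$, the claim \eqref{dust} follows.

\emph{Step 3: we show that $\liminf\av{\Psi(z)}\ge0$.} Consider a regular sequence of windows, and pass to the subsequence of Proposition \ref{local}. Let $Q\subset S$ be finite. Since $g$ is positive definite, $\Lambda=\Psi$ satisfies
\begin{equation}\label{copos}
\sum_{i,j\in Q}p_ip_j\Lambda(z_{ij})\ge-o(1)\quad\text{uniformly over probability vectors $p$ on $Q$.}
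\end{equation}
We apply this with $p_i$ proportional to $r_i(t)$ and integrate in $t$. By (ii) and $\Lambda(0)\le5/4$, removing the diagonal terms costs at most $5C_0/4$. Letting $Q$ increase to $S$, we get $\liminf\int_\Sigma\Lambda(z)\,d\gamma\ge-C_0$. Since $v_0\to0$, the quantity
\[ \Xi=\frac1P\Big(\int_\Sigma\Lambda(z)\,d\gamma+C_0(1-v_0)\Big)\]
has nonnegative lower limit along every regular sequence.

It follows that $\liminf\E_m\Xi\ge0$. Otherwise, as $\Xi$ is bounded below, there is $\sigma>0$ with $\Pb_m(\Xi\le-\sigma)\ge\sigma$ for infinitely many $m$. By \eqref{dust}, choose $s_j>0$ with
\[ \limsup_m\Pb_m(R_{s_j}/P>1/j)<2^{-j-2}\sigma .\]
For every $J$ there is then a window, with $m$ arbitrarily large, such that $\Xi\le-\sigma$, $D/P\le1/J$, and $R_{s_j}/P\le1/j$ for all $j\le J$. These windows form a regular sequence, a contradiction.

By \eqref{dis}, $\liminf\av{\Lambda(z)}\ge-\sqrt2C_0/T$. The left side does not depend on $T$, so it is nonnegative.

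\emph{Step 4: conclusion.} Step 3 and \eqref{key} give $\av{\Psi(z)}\to0$ and $\av Y\to0$. We now repeat Step 3 with
\[ \Lambda(z)=\Psi(z)+42|z'|^2-c_0 .\]
Since $\av Y\to0$, the windows selected there can be required to satisfy $\int_\Sigma Y\,d\gamma\le P/J$ as well. So it suffices to verify \eqref{copos} when part (iii) of Proposition \ref{local} applies, with $\tau=\beta\delta$ and $w_{ij}=w(z_{ij})$.

Put $w_{ijl}=w_{ij}+w_{jl}+w_{li}$. This vector vanishes if two indices coincide. It has length at most $9/2$ and lies in the span of the first $d_1$ coordinates. For distinct $i,j,l\in Q$, parts (i) and (iii) give
\begin{align*}
|w_{ijl}|^2&=\tfrac23\big[(w_{ijl}\cdot z_{ij})^2+(w_{ijl}\cdot z_{jl})^2+(w_{ijl}\cdot z_{li})^2\big]+o(1)\\
&\le14\big(|z_{ij}'|^2+|z_{jl}'|^2+|z_{li}'|^2\big)+o(1).
\end{align*}
For each coordinate $r\le d_1$, apply \eqref{circle} to the measure with masses $p_i$ at the points $\sqrt{d_1}\,\xi_i^r/\delta$. Averaging over $r$ gives
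\[ \sum_{i,j}p_ip_j\Psi(z_{ij})+\sum_{i,j,l}p_ip_jp_l|w_{ijl}|^2\ge c_0 .\]
The last two estimates imply \eqref{copos}. Hence $\liminf\av{\Lambda(z)}\ge0$. But \eqref{iso} and $\av{\Psi(z)}\to0$ give $\limsup\av{\Lambda(z)}\le84\alpha-c_0<0$. This contradiction proves the theorem. \hfill$\square$

\subsection{Norms built from few quadratic forms}

A norm $F$ on $\R^k$ is unconditional if it is invariant under changes of sign of the coordinates. It is then nondecreasing in each variable on the positive orthant.

\begin{thm}\label{few}
Let $\varphi(\nu)=F(|A_1\nu|,\dots,|A_k\nu|)$ be a norm on $\R^d$, where the $A_j$ are arbitrary matrices and $F$ is an unconditional norm on $\R^k$. Then, with $C$ absolute,
\[ \sqrt2-C\Big(\frac kd\Big)^{1/5}\le\kappa(\varphi)\le\sqrt2+C\Big(\frac{k\log(2k)}d\Big)^{1/3}.\]
If $k\log(2k)\le d$, the upper bound is achieved by a convex lattice tiling.
\end{thm}

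\emph{Proof:} By approximation we may assume that the $A_j$ are invertible $d\times d$ matrices. We may also assume $d\ge2$. Below, $Z$ is a standard Gaussian vector in $\R^d$.

\emph{Normalization.} We use a position of Lewis type \cite{lewis}. Minimize the value of $F$ at $\big((\operatorname{tr}A_jMA_j^T)^{1/2}\big)_j$ over positive definite $M$ with $\det M=1$. After a linear change of variables and a scaling, the minimum is attained at $M=I$ and equals $\sqrt d$. Put
\[ t_j=(\operatorname{tr}A_j^TA_j)^{1/2},\qquad B_j=d\,A_j^TA_j/t_j^2,\qquad|\nu|_j^2=\nu\cdot B_j\nu .\]
The directional derivatives at the minimum along traceless symmetric matrices are nonnegative. By separation, some subgradient $(c_j)$ of $F$ at $(t_j)$ makes $\sum c_jt_jB_j$ a multiple of $I$. The numbers $p_j=c_jt_j/\sqrt d$ are nonnegative with sum $1$, and
\[ \operatorname{tr}B_j=d,\qquad\sum_jp_jB_j=I,\qquad\psi(\nu):=\sum_jp_j|\nu|_j\le\varphi(\nu)\le\max_j|\nu|_j .\]
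Let $K=\{x:\max_j|x|_j\le1\}$. For $x\in K$ we have $x\cdot\nu=\sum p_j\,x\cdot B_j\nu\le\psi(\nu)$. Thus $K\subset W_\psi\subset W_\varphi\subset K^\circ$.

\emph{Volumes.} For the lower bound we may assume that $\sigma=k/d$ is small. By Markov's inequality, each ellipsoid $\{|x|_j^2\le(1+\sigma)d\}$ has Gaussian measure at least $\sigma/2$. A centred ellipsoid and a symmetric convex set are nonnegatively correlated under $\gamma$ \cite{harge}. Hence $\sqrt{(1+\sigma)d}\,K$ has Gaussian measure at least $(\sigma/2)^k$, and so does the centred ball of the same volume. By Gaussian concentration, that ball has radius at least $\sqrt{d-1}-\sqrt{2k\log(2/\sigma)}$. With the Blaschke--Santal\'o inequality $|K||K^\circ|\le\omega_d^2$ we obtain
\begin{equation}\label{vol}
(1-C\sigma^{1/5})h\le d|W_\psi|^{1/d}\le d|W_\varphi|^{1/d}\le(1+C\sigma^{1/5})h .
\end{equation}

\emph{Smoothing a partition.} Here we follow the idea of \cite{ns}. In Theorem \ref{MN}, the right side is at least $\E G_\iota$ for any random index $\iota$ with law $(v_i)$. Let $\iota$ maximize $\Phi(\sqrt2G_i)^{1/v_i}$. It has this law, and the maximal value $\Theta$ is uniform on $[0,1]$ and independent of $\iota$. Thus
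\[ \sqrt2P\ge\sum_iv_i\,\E\Phi^{-1}(\Theta^{v_i}).\]
Each expectation is nonnegative, because $\Theta^v\ge\Theta$. It is also at least $L(v_i)-5$, by \eqref{L} and $1-\Theta^v\le v\log(1/\Theta)$. By \eqref{bob}, therefore,
\[ 2P\ge\sqrt2\sum_{i\ge1}(|b_i|-5v_i).\]

Given an $n$-partition and $p_j>0$, apply this to the cells $A^{-1}(E_i-y)$, where $A=\eps(p_jB_j)^{1/2}$, and integrate in $y$. Let $u_i=\mathbf 1_{E_i}*\gamma_\eps$. Since $A^2\le\eps^2I$ and further convolution does not increase total variation, we get
\[ 2\int_\Sigma|\nu|_j\ge\sqrt2\sum_{i\ge1}\int|\nabla u_i|_j-\frac{8n}{\eps\sqrt{p_j}} .\]
Multiply by $p_j$ and sum. The Sobolev form of Wulff's inequality then gives
\begin{equation}\label{sm}
\sum_{i\ge0}\Per_\psi(E_i)\ge\sqrt2\,d|W_\psi|^{1/d}\sum_{i\ge1}\|u_i\|_{d/(d-1)}-\frac{8n\sqrt k}\eps .
\end{equation}

\emph{Smoothing one cell.} Let $E$ be bounded with $|E|=1$, let $u=\mathbf 1_E*\gamma_\eps$, and put $H(\eps)=-\int u\log u$. Then $H(0+)=0$. The function $u$ is the density of $X=X_0+\eps Z$, with $X_0$ uniform in $E$. Put $\zeta=\E[Z\mid X]=-\eps\nabla\log u(X)$. De Bruijn's identity reads
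\[ \eps H'(\eps)=\E|\zeta|^2=\sum_jp_j\E|\zeta|_j^2 .\]
We have $\sum p_j\E|\zeta|_j\le\eps\Per_\psi(E)$ and $\E|\zeta|_j^4\le\E|Z|_j^4\le3d^2$. By H\"older's inequality, $\eps H'(\eps)\le(\eps\Per_\psi(E))^{2/3}(3d^2)^{1/3}$. Integrating, and using Jensen's inequality, we obtain
\[ \|u\|_{d/(d-1)}\ge e^{-H(\eps)/d}\ge1-3\big(\eps\Per_\psi(E)/\sqrt d\big)^{2/3}.\]
By approximation this lower bound holds for unbounded $E$ as well.

We may assume that the left side of \eqref{sm} is at most $2nh$. Since $h$ is comparable to $\sqrt d$, concavity and \eqref{vol} give
\[ \frac1{nh}\sum_{i\ge0}\Per_\varphi(E_i)\ge\sqrt2-C\big(\sigma^{1/5}+\eps^{2/3}+\sqrt\sigma/\eps\big).\]
Taking $\eps=\sigma^{3/10}$ and using \eqref{vol} once more proves the lower bound.

\emph{Upper bound.} Since $\kappa\le2$, we may assume $s=(k\log(2k)/d)^{1/3}\le1$. Let $T_0=(I+\frac sk\sum B_j)^{-1/2}$. Then $(\det T_0)^{-1/d}\le\sqrt{1+s}$. Each function $x\mapsto|T_0x|_j$ is $\sqrt{k/s}$-Lipschitz and has Gaussian mean at most $\sqrt d$. By Gaussian concentration,
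\[ \E\max_j|T_0Z|_j\le\sqrt d+\sqrt{2(k/s)\log k}\le(1+2s)\sqrt d .\]
Put $T=(\det T_0)^{-1/d}T_0$. The mean of $\max_j|T\theta|_j$ over the unit sphere is then at most $1+Cs$. Polar coordinates and Jensen's inequality give $d|W_\varphi|^{1/d}\ge d|K|^{1/d}\ge h/(1+Cs)$.

Let $V$ be a tile as in Theorem \ref{NS} and let $O$ be a uniformly random rotation. Then $T^{-1}OV$ is a convex lattice tile of volume $1$, and
\[ \E\Per_\varphi(T^{-1}OV)=\E\int_{\partial V}\varphi(TO\nu)\le(1+Cs)(\sqrt2+Cd^{-1/2})h .\]
Some rotation therefore gives the upper bound. \hfill$\square$

\section{Examples and Open Questions}

\subsection{Examples}

Theorem \ref{few} applies when the Wulff shape is a Minkowski sum or the convex hull of $k$ centred ellipsoids, possibly degenerate. It also applies to every norm which is invariant under the orthogonal groups of $k$ complementary blocks of coordinates. Such norms can be arbitrarily far from Euclidean ones, and yet $\kappa\to\sqrt2$ if $k=o(d/\log d)$.

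The range $k=o(d)$ in the lower bound is sharp. Take
\[ \varphi(\nu)=|\nu^1|+\dots+|\nu^{k-1}|+|(\nu^k,\dots,\nu^d)|,\qquad k/d\to t\in(0,1).\]
Its Wulff shape is the product of a cube and a ball. The product of a cube and a tile from Theorem \ref{NS}, with the two factors optimally scaled, gives $\limsup\kappa\le2^{(1-t)/2}<\sqrt2$.

Finally, $\kappa$ is continuous on the connected set of norms on $\R^d$ and equals $1$ for the $\ell^1$ norm. By Theorem \ref{main}, there is thus an absolute $c>0$ such that, in every sufficiently large dimension, $\kappa$ takes all values in $[1,\sqrt2+c]$.

\subsection{Open questions}

Theorem \ref{main} shows that
\[ \sqrt2<\liminf_{d\to\infty}\sup_\varphi\kappa(\varphi)\le2 .\]
We do not determine this value, and the compactness argument gives no numerical improvement on $\sqrt2$. The limits for the $\ell^p$ norms with $p\ne1,2$ also remain open. The $\ell^\infty$ norm, whose Wulff shape is the cross-polytope, is a natural candidate for the ratio $2$.

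\end{document}
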